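# Single-Server Sparse Secure Aggregation at Plaintext Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A client in federated learning often changes only a few rows of a large embedding table. The Pollen protocol aggregates such updates privately with one server. However, each of its $n$ clients uploads a table large enough for the union of all clients' rows, which can be $n$ times the client's own update.

We reduce the upload to three terms: the compressed plaintext update, an $O(1/T)$ fraction of Pollen's upload, and a polynomial in the security parameter and $n/T$. Here $T$ is the guaranteed number of honest surviving clients. For long updates with word-sized entries and $T=\Omega(n)$, this is within a constant factor of what any protocol must send, even without privacy. The factor is $1+o(1)$ when the union is much smaller than the combined size of the supports. The protocol uses one message per client and one parallel round of dense aggregation on short vectors. It tolerates dropouts and a malicious server that colludes with a majority of the clients, and it reveals only the sum. Security holds under learning with errors (LWE) in the random oracle model, with no trusted dealer.

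## 1 Introduction

Secure aggregation (SA) lets a server learn the sum of its clients' vectors and nothing more (Bonawitz et al., 2017). Standard protocols charge each client for the whole vector, however few entries are nonzero.

Suppose each of $n$ clients changes at most $s$ rows of a table with index set $V$. A row consists of $d$ integers of $b$ bits, and at most $M\le ns$ distinct rows change in total. Sending one update in the clear takes about

$$B^\star=s\big(bd+\log(|V|/s)\big)$$

bits. Throughout, $p$ is a prime with $\max(|V|,n2^b)<p\le 2\max(|V|,n2^b)$, so a residue modulo $p$ can hold an index or a sum of entries.

**Related Work on Sparse SA.** The closest work is Pollen (Anonymous, 2027). Its clients insert their rows into randomized invertible Bloom lookup tables, which are added by dense SA. Its main security theorem (Theorem 5 there) gives multi-round privacy against a malicious server, and its construction costs $\Theta(Md\log p)$ bits per client. Its leakage equals that of dense SA provided that no row cancels.

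Sami and Güler (2024) and Tang et al. (2026) need an offline phase that grows with the model. Asi et al. (2025), Xu et al. (2025) and Ding et al. (2026) need non-colluding servers. Alon et al. (2024) compute general functions of short inputs with one server and polylogarithmic client cost, using polylogarithmically many rounds and tolerating fewer than $n/8$ corruptions. Threshold homomorphic encryption also gives short uploads, but its decryptors must later receive the evaluated ciphertext and check that the server computed it honestly.

This leaves the question of whether a single server can aggregate sparse updates at essentially the cost $B^\star$, with no more rounds than dense SA.

*Table 1: Single-server protocols, with a constant fraction of honest survivors.*

| Work | Upload per client | Interaction |
|---|---|---|
| Dense SA | at least $\lvert V\rvert db$ | one SA execution |
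| Sami and Güler; Tang et al. | grows with the model | offline and online phases |
| Alon et al. | $\mathrm{polylog}(n)$, for inputs of $\mathrm{polylog}(n)$ bits | $\mathrm{polylog}(n)$ rounds |
| Pollen | $\Theta(Md\log p)$ | one SA call |
| This paper | $B^\star+5s+O(Md\log p/n)+\mathrm{poly}(\lambda)$ | one round of parallel SA calls |
| Lower bound, without privacy | $B^\star-s-2$ | any |

> **Figure 1: Functionality $\mathcal F_{SA}$.** Each participant may submit a vector. The server *closes* the call, at most once, by naming an allowed set $Q$ of participants who have submitted. It receives the sum over $Q$.
>
> **Functionality $\mathcal F_{MRSA}$.** In each training round, run $\mathcal F_{SA}$ on all clients, allowing any $Q$ with $|Q|\ge(1-\delta)n$. The server then aborts or delivers one model of its choice to the survivors.

**Threat Model.** The adversary runs in polynomial time and controls the server and at most $\gamma n$ clients, all of whom may deviate arbitrarily. The corrupted set is fixed before the public randomness is drawn. Survivor sets may be chosen adaptively, and honest inputs may depend on the public randomness and on earlier rounds. Put

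$$\theta=1-\gamma-\delta>0,\qquad T=\theta n.$$

As in Pollen, we use $\mathcal F_{SA}$ and a consistent model broadcast as building blocks, and we do not count the broadcast. We prove privacy, not robustness against wrong inputs. Entries are added as integers, as they are in any modular aggregation that does not overflow.

**Contributions.**

- Theorem 4, the main result, lowers Pollen's upload to $B^\star+5s+O(Md\log p/T)+\mathrm{poly}(\lambda/\theta)$ bits. The security parameter $\lambda$ enters only additively.
- The server's view is simulated from the sum alone. No assumption about cancellation is needed.
- Theorem 3 gives the same type of bound for a general class of compressed updates. Section 5 applies our results to low-rank updates and to shuffling.

**Origin of the Techniques.** The encoding of Section 3 adapts the compressed adaptive lattice encodings of Abram, Malavolta and Roy (2025). The recursive compression, the sequence of keys and the encrypted seed all appear in their work. Related notions are due to Peikert and Shiehian (2018) and Boyle et al. (2022).

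Aggregating short keys of homomorphic masks is familiar from dense SA (Bell-Clark et al., 2024; Karthikeyan and Polychroniadou, 2024). Balle et al. (2023) share one key among many committees, and So et al. (2022) divide the unmasking among the survivors. We clear denominators as Boneh et al. (2018) do, and we use a random oracle for adaptive survivor sets as Bonawitz et al. (2017) do.

The new part is Section 4. It releases one prescribed linear image of the sum of the clients' keys in a single parallel round, even when the server reports dropouts inconsistently.

## 2 Necessity of Leaving the Single-Sum Design

An *update* is a matrix in $\mathbb Z^{V\times d}$ with at most $s$ nonzero rows and entries in $[-2^{b-1},2^{b-1})$. We take $V=\{0,\dots,|V|-1\}$ and $s\le M\le\min(ns,|V|)$. Two counting bounds set the target. Conventions are in Appendix A, and proofs are in Appendix C.

**Theorem 1 (Communication Floors).** *Suppose a protocol, private or not, outputs the sum with probability at least $1/2$ whenever the union of the supports has size at most $M$ and nobody drops out.*

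1. *Each client sends at least $B^\star-s-2$ bits in the worst case.*
2. *If the server receives only one sum in a finite group $\mathbb G$, then $\log|\mathbb G|\ge M(bd+\log(|V|/M)-1)-1$.*

Part 2 applies to Pollen. Replacing its table by a better sketch cannot remove the factor $M$.

## 3 Encoding Updates with a Short Linear Key

### 3.1 Local Decoders

**Definition 1 (Local Decoder).** A *test* is a Boolean circuit of fan-in two and depth at most $C\log\lambda$, where $C$ is a sufficiently large fixed constant. A map $\Psi:\{0,1\}^m\to\mathbb Z^L$ is a *local decoder* if each coordinate is an explicitly given integer linear combination of polynomially many tests.

Fix $\zeta\in\mathbb F_p^*$ of order at least $|V|$. For an integer matrix $X$, define

$$\mathrm{Syn}(X)_{t,j}=\sum_{\tau\in V}(\zeta^{t\tau}\bmod p)\,X_{\tau,j},\qquad 0\le t<2M,\quad j\in[d].$$

The outer sum is over the integers, so $\mathrm{Syn}$ is $\mathbb Z$-linear. Reducing each client's syndrome modulo $p$ before adding would leak the carries.

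**Lemma 1 (Sparse Updates Are Locally Decodable).** *Every update $X$ has an efficiently computable description $x$ of a fixed length $m\le B^\star+5s$, such that $\Psi(x)=\mathrm{Syn}(X)$ for one local decoder $\Psi$.*

### 3.2 The Encoding

**Theorem 2 (Encoding).** *Under Assumption 1 there is an integer $E=2^{\mathrm{poly}(\lambda)}$ with the following property. Let $\ell\ge\lambda$ be polynomially bounded, let $q=2^\ell$, and let $\Phi$ be a local decoder on $m$ bits. There are a dimension $N=\mathrm{poly}(\ell)$, uniformly random public parameters, a matrix $A$ computable from them and $\Phi$, and efficient algorithms such that:*

1. *$\mathsf{Enc}(x)$ outputs a message $\mu$ of $m+\mathrm{poly}(\ell)$ bits and a key $k\in\mathbb Z_q^N$.*
2. *With probability one, $\mathsf{Eval}(\mu)+Ak=\Phi(x)+e\pmod q$ with $\|e\|_\infty\le E$.*
3. *The message $\mu$ is pseudorandom, even if $x$ is chosen after seeing the public parameters.*

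All clients have the same matrix $A$. To add their updates, the server therefore needs only an approximation of $AK$, where $K$ is the sum of their keys.

We cannot simply aggregate $K$, as dense protocols do. The encoding algorithm does not depend on $\Phi$, so $K$ would reveal the sum of *every* local decoder over the clients' descriptions. That includes co-occurrence statistics. The protocol must release $AK$, with fresh noise, and keep $K$ hidden.

## 4 Chained-Aggregation-Based SA

### 4.1 The Aggregation Protocol

Fix a slack $0<\eta\le\theta/2$ and set

$$c=\min\{n,\lceil\lambda/\eta^2\rceil\},\qquad g=\lfloor n/c\rfloor,\qquad h=\lceil\theta c/2\rceil.$$

Then $gh\ge T/4$. The public randomness specifies a uniform partition of the clients into groups $C_1,\dots,C_g$ of fixed sizes between $c$ and $2c-1$. Client $i$ has position $\nu_i\in[2c-1]$ in its group.

A set *covers* a group if it contains at least a $1-\delta$ fraction of it. A set is *admissible* if it covers every group.

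**Lemma 2 (Groups).** *Except with probability $ne^{-2\lambda}$, every set that covers a group contains at least $h$ of its honest members. If at most $(\delta-\eta)n$ clients drop out, independently of the partition, then the survivors are admissible except with the same probability.*

We first assume the following functionality.

> **Figure 2: Functionality $\mathcal F_{Chain}$.** Client $i$ submits vectors $G_i,Y_i$ over $\mathbb Z_q$ and a string $\mathsf{msg}_i$, all of public lengths. The server names one admissible set $Q$ of clients who have submitted. Write $Y(a)=\sum_{i\in Q\cap C_a}Y_i$. The server receives
> $$\sum_{i\in Q}G_i,\qquad \big(Y(a)-Y(a-1)\big)_{a=2}^g,\qquad(\mathsf{msg}_i)_{i\in Q}.$$

The protocol is Figure 3 in Appendix B. It splits the rows of $A$ into $gh$ blocks and assigns $h$ blocks to each group. The short sums in Figure 2 tie each group's randomness to $K$. Each client then sends a noisy vector only one block long, and a group's vectors together release its $h$ blocks of $AK$.

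**Security.** We state the general result first.

**Theorem 3 (Aggregation of Compressed Updates).** *Let $\Psi:\{0,1\}^m\to\mathbb Z^L$ be a local decoder. Suppose that every sum of its values on at most $n$ valid inputs has entries of absolute value below $2^{\beta-1}$, where $\beta\le10\lambda$.*

*Under Assumption 1, Figures 3 and 4 realize $\mathcal F_{MRSA}$ on the vectors $\Psi(x_i)$ against the adversary of Section 1, given $\mathcal F_{SA}$, the model broadcast and a random oracle. An honest execution with admissible survivors always outputs the exact sum. In each round a client sends at most*

$$m+\frac{4L(\beta+1)}{T}+\mathrm{poly}(\lambda/\eta)$$

*bits, including its inputs to $\mathcal F_{SA}$.*

**Theorem 4 (Multi-Round Sparse SA at Plaintext Cost).** *Under Assumption 1, in the same model, there is a protocol for sparse updates with the following properties.*

1. ***Privacy.*** *Over polynomially many rounds, it realizes $\mathcal F_{MRSA}$ on the updates against a malicious server colluding with $\gamma n$ malicious clients.*
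2. ***Correctness.*** *An honest execution always outputs the exact sum if the survivors are admissible and their sum has at most $M$ nonzero rows.*
3. ***Interaction.*** *In each round a client sends one message to the server and, in parallel, submits to at most two calls of $\mathcal F_{SA}$. Each call has $O(\lambda/\eta^2)$ participants and inputs of $\mathrm{poly}(\lambda/\eta)$ bits.*
4. ***Communication.*** *The number of bits a client sends in a round is at most*

$$\boxed{B^\star+5s+O\!\left(\frac{Md\log p}{T}\right)+\mathrm{poly}(\lambda/\eta).}$$

To compare this with Theorem 1, let $\theta$ and $\eta$ be constants and let $n\to\infty$. Suppose that $b=\Omega(\log(n|V|))$ and that the last term is $o(B^\star)$. Then $\log p=O(b)$, and the upload is at most

$$\big(1+O(M/(ns))+o(1)\big)\,B^\star.$$

This is optimal up to a constant factor for every $M$. The leading constant is also optimal when $M=o(ns)$.

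**Dropout Support.** Privacy holds for every choice of survivors. Completion is guaranteed for admissible survivors, which by Lemma 2 include those left by dropouts independent of the partition. To tolerate *every* set of $\delta n$ dropouts, take $\eta=\min(\theta/2,n^{-1/2})$. There is then one group, and the additive term is $\mathrm{poly}(\lambda,n)$ for every $T\ge1$.

### 4.2 Realizing Chained Aggregation

It is natural to run one SA call for each pair of adjacent groups. Two difficulties arise. The server may name different survivors in different calls, and it may choose them after seeing the long messages and the other calls' answers.

Figure 4 handles both. Each client adds a random mask in one call and subtracts it in the next. The masks cancel only when all calls have been closed with the same honest survivors. Their cancellation reveals the pad keys of the first group. Those keys reveal the keys of the second group, and so on. Until then, the server sees only uniform strings.

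**Theorem 5 (Chained Aggregation).** *Suppose the first conclusion of Lemma 2 holds. Given $\mathcal F_{SA}$ and a random oracle, Figure 4 realizes $\mathcal F_{Chain}$ against the malicious server and corrupted clients. The statistical error is at most $R/q$ for an adversary making $R$ oracle queries.*

**Efficiency.** All calls are small. Any polynomial-cost protocol realizing them under concurrent composition therefore adds only $\mathrm{poly}(\lambda/\eta)$ bits per client.

A client needs only the rows of $A$ assigned to its group. In Theorem 4 these involve $sd\cdot\mathrm{poly}(\lambda/\eta)$ syndrome coordinates, each with $s^2\,\mathrm{poly}(\lambda)$ tests. Its time per round is thus $s^3d\cdot\mathrm{poly}(\lambda/\eta)$. The server runs in polynomial time.

## 5 Applications

In this section $\theta$ and $\eta$ are constants. The model and assumption are those of Theorem 4.

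**Corollary 1 (Low-Rank Updates).** *Suppose client $i$ holds matrices $U_i\in\mathbb Z^{d_1\times r}$ and $W_i\in\mathbb Z^{r\times d_2}$ with $b$-bit entries. The server can learn $\sum_{i\in Q}U_iW_i$ and nothing else, with an upload per client of*

$$r(d_1+d_2)b+O\big(d_1d_2(b+\log(nr))/n\big)+\mathrm{poly}(\lambda)\ \text{bits}.$$

**Corollary 2 (Shuffling).** *The server can learn the multiset of the survivors' $\lambda$-bit messages and nothing else, with negligible error. This takes one round of parallel SA calls and $\mathrm{poly}(\lambda)$ bits from every client.*

For comparison, the constant-round shuffle of Bell et al. (2020) has client cost at least linear in $n$. The alternating shuffle of Balle et al. (2023) has worst-case cost about $\sqrt n$, and its round count grows with the security parameter. Alon et al. (2024) need polylogarithmically many rounds, although they avoid a random oracle and also guarantee output to an honest server.

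## 6 Conclusion

Hiding the indices of a sparse update from a single server need not multiply a client's communication by the number of clients or by the security parameter. The result is asymptotic: the additive polynomial is large, and we claim no speedup at current model sizes. It also uses LWE and a random oracle, whereas Pollen's reduction to SA is information-theoretic. We leave open whether the term $Md\log p/T$ can be removed under LWE.

## A Preliminaries

Logarithms are to base two, and $b\le\lambda$. All sizes, the number of rounds and $1/\eta$ are bounded by arbitrary polynomials in $\lambda$. The notation $\mathrm{poly}(\cdot)$ means a *fixed* polynomial that does not depend on those bounds. Statements are for sufficiently large $\lambda$.

Public randomness is read from reserved addresses of the random oracle $\mathcal O$. It needs no download and is reused in every round.

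**Assumption 1 (LWE with Subexponential Modulus; see Regev, 2005).** There are a constant $\varepsilon\in(0,1)$ and efficiently samplable distributions $\chi_N$ on the integers in $[-N,N]$ with the following property. For polynomially bounded $N$ and $\lambda\le\ell\le N^\varepsilon$, the pair $(U,Uk+e)$ is pseudorandom modulo $2^\ell$. Here $U$ is uniform with $N$ columns and polynomially many rows, $k$ is uniform, and $e$ has independent entries from $\chi_N$.

**Binary Decomposition.** Let $w=N\ell$. For $k\in\mathbb Z_q^N$, let $\hat k=\Gamma k\in\mathbb Z_q^w$ list the values $2^lk_i$ for $0\le l<\ell$. The binary expansion $\mathrm{bits}(a)\in\{0,1\}^w$ satisfies $\langle\mathrm{bits}(a),\hat k\rangle=\langle a,k\rangle$.

**Known Results.** We use four.

- **(F1)** A fan-in-two circuit of depth $D$ can be converted efficiently to a width-five permutation branching program of length $2^{O(D)}$. Each layer reads one variable and applies one of two permutations. A fixed start state reaches a fixed accepting state exactly when the circuit outputs one (Barrington, 1989).
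- **(F2)** Iterated addition, iterated multiplication and division with remainder have polynomial-time constructible fan-in-two circuits of depth logarithmic in the input length (Beame et al., 1986).
- **(F3)** Let $(\alpha_\tau)_{\tau\in V}$ be distinct nonzero elements of $\mathbb F_p$. A vector $X\in\mathbb F_p^V$ with at most $M$ nonzero entries can be recovered from the sums $\sum_\tau\alpha_\tau^tX_\tau$, $0\le t<2M$, in time polynomial in $|V|$ and $\log p$ (Massey, 1969).
- **(F4)** In a uniform sample of size $c$ without replacement, the fraction of marked elements exceeds the population fraction by more than $\eta$ with probability at most $e^{-2\eta^2c}$ (Hoeffding, 1963).

## B Protocol Figures

Take $E$ from Theorem 2; it does not depend on $\ell$. Define, in this order,

$$\Lambda=(2c)!,\qquad W=\Lambda(2c)^h,\qquad F=2^\lambda WnE,\qquad\Delta=5WF,$$

$$t=\lceil\log(\Lambda\Delta)\rceil,\qquad\ell=(\beta+1)t,\qquad q=2^\ell.$$

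Then $\lambda\le\ell\le\mathrm{poly}(\lambda/\eta)$.

The linear map $\mathrm{pack}$ replaces each run of $t$ coordinates $z_0,\dots,z_{t-1}$ by the *word* $\sum_l2^{\beta l}z_l$. It pads with zeros so that the words form $gh$ blocks, each of length $\lceil\lceil L/t\rceil/(gh)\rceil$. Index the blocks by $(a,j)\in[g]\times[h]$.

Apply Theorem 2 to the local decoder $\Phi=\Delta\cdot\mathrm{pack}\circ\Psi$. Let $A_{a,j}$ be the rows of $A$ in block $(a,j)$.

> **Figure 3: Aggregation from $\mathcal F_{Chain}$.** Arithmetic is modulo $q$.
>
> **Client $i\in C_a$, with input $x_i$:**
>
> 1. Compute $(\mu_i,k_i)\leftarrow\mathsf{Enc}(x_i)$.
> 2. Sample uniform $r_{i,1},\dots,r_{i,h}\in\mathbb Z_q^N$ and a vector $e_i$ of independent uniform integers in $[-F,F]$. Set $y_i=\sum_jA_{a,j}r_{i,j}+e_i$.
> 3. For $j,j'\in[h]$, set
> $$Y_i[j,j']=\nu_i^{\,j-1}r_{i,j'},\qquad G_i[j,j']=\mathbf 1_{j=j'}\Lambda k_i-\mathbf 1_{a=1}Y_i[j,j'].$$
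> 4. Submit $G_i$, $Y_i$ and $\mathsf{msg}_i=(\mu_i,y_i)$.
>
> **Server, with survivors $Q$:**
>
> 1. For each $a$, compute $D_a=\sum_{i\in Q}G_i-\sum_{a'=2}^a\big(Y(a')-Y(a'-1)\big)$.
> 2. For each $(a,j)$, compute
> $$S_{a,j}=\Lambda\sum_{i\in Q}\mathsf{Eval}(\mu_i)_{a,j}+\sum_{j'}A_{a,j'}D_a[j,j']+\sum_{i\in Q\cap C_a}\nu_i^{\,j-1}y_i.$$
> 3. Lift each entry to $[-q/2,q/2)$, divide by $\Lambda\Delta$, and round. Output its $t$ signed digits in base $2^\beta$.

> **Figure 4: $\mathcal F_{Chain}$ from $\mathcal F_{SA}$.** Put $C_0=\varnothing$. Call $a\in[g]$ has participants $C_{a-1}\cup C_a$ and allows any set covering both groups. Its vectors have two halves. The string $\mathsf{sid}$ identifies the round.
>
> **Client $i\in C_a$:**
>
> 1. Sample a uniform $\kappa_i\in\mathbb Z_q$. Let $\bar\kappa_i\in\mathbb Z_q^{2c}$ hold $\kappa_i$ in position $\nu_i$ and zero elsewhere. Sample a uniform mask $\xi_i$ if $a<g$, and put $\xi_i=0$ otherwise.
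> 2. Submit to call $a$ the halves $(\mathbf 1_{a=1}\bar\kappa_i,G_i)+\xi_i$ and $\mathbf 1_{a>1}(\bar\kappa_i,Y_i)$.
> 3. If $a<g$, submit to call $a+1$ the halves $-\xi_i$ and $(0,-Y_i)+\mathcal O(\mathsf{sid},i,1,\kappa_i)$.
> 4. Send the server $\mathsf{msg}_i\oplus\mathcal O(\mathsf{sid},i,0,\kappa_i)$.
>
> **Server:**
>
> 1. Let $Q$ be the clients whose submissions and message all arrived. Abort if $Q$ is not admissible. Otherwise close every call with its participants in $Q$.
> 2. Add the first halves of all answers. This gives $\sum_QG_i$ and the keys $\kappa_i$ of $Q\cap C_1$.
> 3. For $a=2,\dots,g$, subtract the oracle pads of $Q\cap C_{a-1}$ from the second half of answer $a$. This gives $Y(a)-Y(a-1)$ and the keys of $Q\cap C_a$.
> 4. Decrypt the messages of $Q$.

## C Proofs

### Proof of Theorem 1

There are at least $\binom{|V|}s(2^{bd}-1)^s\ge2^{B^\star-s}$ updates. Give every client but one the zero input. By averaging, fix all coins so that the output is correct for at least half of the remaining client's updates. The output is now a function of the string recording what that client sends. There are fewer than $2^{B+1}$ strings of length at most $B$, which proves part 1.

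For part 2, every matrix with $M$ nonzero rows and $b$-bit entries is a possible sum, since $M\le ns$. Fix one set of inputs for each such matrix and average over the coins. At least half of these matrices are then decoded from distinct elements of $\mathbb G$. ∎

### Proof of Lemma 1

We use Elias–Fano coding (Elias, 1974). Pad the support with zero rows to get indices $\tau_1<\dots<\tau_s$. Put $b_0=\lceil\log(|V|/s)\rceil$ and write $\tau_i=2^{b_0}u_i+v_i$, with $0\le v_i<2^{b_0}$. Then $0\le u_i<s$, and the positions $u_i+i$ are strictly increasing.

The description stores:

- the $s$ rows in two's complement;
- the numbers $v_i$;
- a bitmap of length $2s$ with ones at the positions $u_i+i$;
- at every $\lambda$-th position of the bitmap, a $\lambda$-bit count of the ones so far.

Its length is at most $s(bd+b_0+4)\le B^\star+5s$.

For constants $i,u$, the event $u_i=u$ says that the $i$-th one is at position $u+i$. This can be checked from one counter and at most $\lambda$ bitmap bits. On this event, $\zeta^{t\tau_i}$ is the constant $\zeta^{t2^{b_0}u}$ times the constants $\zeta^{t2^l}$ selected by the bits of $v_i$. By (F2), the following is therefore a test:

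$$[u_i=u]\ \wedge\ [\text{bit }l\text{ of }\zeta^{t(2^{b_0}u+v_i)}\bmod p]\ \wedge\ [\text{bit }l'\text{ of entry }j\text{ in stored row }i].$$

Sum these tests over $i,u,l,l'$ with coefficient $2^{l+l'}$, negated when $l'$ is the sign bit. The result is $\mathrm{Syn}(X)_{t,j}$. ∎

### Proof of Theorem 2

Take $N=\lceil\ell^{1/\varepsilon}\rceil+1$, so that LWE holds in dimensions $N-1$ and $N$. All sampled errors below are fresh LWE errors, of absolute value at most $N$.

A *share of $y$ under $k$*, with *label* $a\in\mathbb Z_q^N$, is an element $\sigma\in\mathbb Z_q$ such that $\sigma+\langle a,k\rangle=y+e$. Its *error* is $|e|$. Shares under the same key can be added and subtracted, together with their labels.

**Lemma 3 (Compressed Products).** *Let $u\in\{0,1\}^{w2^\rho}$ have polynomially bounded length, and let $z\in\mathbb Z_q^w$. From $u,z,k$ one can compute a string $\pi$ of $\mathrm{poly}(w,\rho)$ bits such that:*

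1. *Given $(\pi,u)$, one can compute shares under $k$ of all products $u_iz_l$, with error at most $E_*=(2w)^{3\rho+2}$. Their labels depend only on $i,l$ and the public parameters.*
2. *For a fresh uniform $k$, the string $\pi$ is pseudorandom to an adversary who chooses $u,z$ after seeing the public parameters.*

*Proof.* The public parameters are uniform: a matrix $\bar B\in\mathbb Z_q^{N\times2w}$, matrices $R_{i,l}\in\mathbb Z_q^{w\times N}$ for $i\in[2w],l\in[w]$, and vectors $a_{i,l}\in\mathbb Z_q^N$ for $i,l\in[w]$. Let $B\in\{0,1\}^{w\times2w}$ be the columnwise binary expansion of $\bar B$.

Put $u^{(0)}=u$. Obtain $u^{(j)}$ by cutting $u^{(j-1)}$ into blocks of length $2w$ and replacing each block $v$ by the integer vector $Bv$. The entries of $u^{(j)}$ lie in $[0,(2w)^j]$, and $u^{(\rho)}$ has length $w$.

Sample uniform $\mathsf s_1,\dots,\mathsf s_\rho\in\mathbb Z_q^N$. Put $z^{(0)}=z$ and $z^{(j)}=\hat{\mathsf s}_j$. The string $\pi$ consists of

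$$\sigma_{i,l}=u^{(\rho)}_iz^{(\rho)}_l-(\langle a_{i,l},k\rangle+e)\qquad(i,l\in[w])$$

and

$$P^{(j)}_{i,l}=B^{\top}(R_{i,l}\mathsf s_j+e)+e'+z^{(j-1)}_l\mathbf 1_i\qquad(j\in[\rho],\ i\in[2w],\ l\in[w]),$$

where $\mathbf 1_i$ is the $i$-th unit vector of length $2w$.

*Shares.* We obtain shares of all products $u^{(j)}_iz^{(j)}_l$ by descending induction on $j$. For $j=\rho$ they are the $\sigma_{i,l}$, with error at most $N$. If $v$ is a block of $u^{(j-1)}$, then

$$\langle P^{(j)}_{i,l},v\rangle=v_iz^{(j-1)}_l+\langle R_{i,l}\mathsf s_j,Bv\rangle+\langle e,Bv\rangle+\langle e',v\rangle.$$

The last two terms total at most $(2w)^{\rho+2}$ in absolute value. Expanding the rows of $R_{i,l}$ in binary writes the second term as a sum of at most $w^2$ products $(Bv)_{i'}z^{(j)}_{l'}$. We already have shares of these, and $R_{i,l}$ alone determines which ones occur.

Subtracting those shares from $\langle P^{(j)}_{i,l},v\rangle$ gives a share of $v_iz^{(j-1)}_l$, with a label independent of the data. An error bound $e_0$ becomes $w^2e_0+(2w)^{\rho+2}$. After $\rho$ steps the error is at most $(w^2+1)^\rho(2w)^{\rho+2}\le E_*$.

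*Pseudorandomness.* LWE with secret $k$ lets us replace the $\sigma_{i,l}$ by uniform elements. Now $\mathsf s_\rho$ occurs only in the vectors $R_{i,l}\mathsf s_\rho+e$. By LWE, replace these by independent uniform vectors $\phi\in\mathbb Z_q^w$.

As in Boneh et al. (2013), write each $\phi$ as $\phi'+\hat{\mathsf s}$ with $\phi'$ and $\mathsf s$ fresh and uniform. Then

$$B^\top\phi+e'=B^\top\phi'+(\bar B^\top\mathsf s+e').$$

Applying LWE to each $\mathsf s$ makes all $P^{(\rho)}_{i,l}$ uniform. Repeat for $j=\rho-1,\dots,1$. Each reduction can publish its LWE matrix before it learns $u$ and $z$. ∎

**Multiplying a Share by a Public Bit.** Suppose $\pi$ was computed from $u$, $z=\hat k'$ and $k$. Let $\sigma$ be a share of $y$ under $k'$, with label $a$. Add to $u_i\sigma$ the shares of $u_i\hat k'_l$ for all $l$ with $\mathrm{bits}(a)_l=1$.

Those products sum to $u_i\langle a,k'\rangle$. The result is therefore a share of $u_iy$ under $k$, and the error grows by at most $wE_*$. The new label is the sum of the added shares' labels. It depends on $a$ and the position $i$, but not on the value of $u_i$.

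**The Pad.** Let $N_0=\lceil\lambda^{1/\varepsilon}\rceil$. The public parameters contain uniform vectors $\alpha_1,\dots,\alpha_m\in\mathbb Z_{2^\lambda}^{N_0}$. For a uniform seed $\mathsf{sd}$ in the same space, let $\mathrm{pad}_i$ be the top bit of $\langle\alpha_i,\mathsf{sd}\rangle\bmod2^\lambda$.

The pad is pseudorandom by the rounding argument of Banerjee et al. (2012). Each inner product is uniform unless all coordinates of the seed are even. Adding LWE errors therefore changes some top bit with probability at most $2^{-N_0}+4mN_02^{-\lambda}$, and LWE applies after the errors are added.

By (F2), each pad bit has depth $O(\log\lambda)$ as a function of the seed. By (F1), for every test $f$, the map $(\tilde x,\mathsf{sd})\mapsto f(\tilde x\oplus\mathrm{pad})$ has a width-five permutation branching program. Pad these programs to a common length $J=\mathrm{poly}(\lambda)$, which does not depend on $\ell$.

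**The Algorithm $\mathsf{Enc}(x)$.**

1. Sample a seed and set $\tilde x=x\oplus\mathrm{pad}$.
2. Sample a uniform $k'\in\mathbb Z_q^{N-1}$ and put $k_0=(k',1)$. Encrypt each seed bit $\epsilon$ as in Gentry et al. (2013): form $[\,U\mid-Uk'+e\,]+\epsilon\Gamma$ with a fresh uniform $U\in\mathbb Z_q^{w\times(N-1)}$. Its rowwise binary expansion $Z\in\{0,1\}^{w\times w}$ satisfies
$$Z\hat k_0=\epsilon\hat k_0+e.\tag{1}$$
3. Let $u$ list the constants $0,1$, the bits of $\tilde x$, and the entries of all matrices $Z$. Pad it to length $w2^\rho$ with $\rho$ minimal.
4. Sample uniform $k_1,\dots,k_J$. For each $j$, compute $\pi_j$ from $(u,\hat k_{j-1},k_j)$ by Lemma 3.
5. Output $\mu=(\tilde x,\text{ the matrices }Z,\ \pi_1,\dots,\pi_J)$ and $k=k_J$.

Since $\rho\le\lambda\le\ell$, the message has $m+\mathrm{poly}(\ell)$ bits.

**The Algorithm $\mathsf{Eval}(\mu)$.** Fix a test $f$ and its branching program. Let $y_r\in\{0,1\}$ indicate whether the current state is $r$. After layer $j$, we maintain shares under $k_j$ of all coordinates of the five vectors $y_r\hat k_0$.

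Initially all shares are zero and have no error. Their labels are the rows of $\Gamma$ for the start state and zero for the other states.

Suppose the next layer reads a variable with value $\epsilon$. There is a matrix $Z$ satisfying (1) whose entries occupy known positions of $u$. For a bit of $\tilde x$, take $Z=\epsilon I$ and $e=0$. Let $r_0$ and $r_1$ be the predecessors of state $r$ under the values zero and one. The new indicator $y'_r$ satisfies

$$y_{r_0}\hat k_0+Z(y_{r_1}\hat k_0-y_{r_0}\hat k_0)=y'_r\hat k_0+(y_{r_1}-y_{r_0})e.$$

Each coordinate on the left is a signed sum of $2w+1$ products of a bit of $u$ with a shared value. Multiplication using $\pi_j$ gives the required shares under $k_j$. Their errors satisfy

$$E_j\le(2w+1)(E_{j-1}+wE_*)+N,$$

so $E_J\le(4w)^{J+1}E_*$.

The last coordinate of $k_0$ is one. The accepting state thus supplies shares of $2^lf(x)$ for all $l<\ell$. Expand the coefficients of $\Phi$ modulo $q$ in binary and add the corresponding shares. Let $\mathsf{Eval}(\mu)$ be the resulting vector, and let the rows of $A$ be its labels. By induction, these labels depend only on $\Phi$ and the public parameters.

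Each coordinate uses at most $2^\lambda$ shares, and $4w\le2^\lambda$. Hence property 2 holds with $E=2^{\lambda(J+3\lambda+4)}$.

**Pseudorandomness.** The key $k_J$ is used only in $\pi_J$, so Lemma 3 lets us replace $\pi_J$ by a uniform string. Then $k_{J-1}$ is used only in $\pi_{J-1}$. Continue down to $\pi_1$.

Now $k'$ is used only in the matrices $Z$, which become uniform by LWE. Finally, the seed is used only in the pad, so $\tilde x$ becomes uniform. ∎

### Proof of Lemma 2

If $c=n$, there is one group and the claims hold with certainty. Otherwise $c\ge\lambda/\eta^2$. By (F4) and a union bound, every group has corrupted fraction at most $\gamma+\eta$, except with probability $ne^{-2\lambda}$.

A covering set then contains at least $(\theta-\eta)c\ge\theta c/2$ honest members of the group, and hence at least $h$. The dropout claim follows from (F4) in the same way. ∎

### Proof of Theorem 5

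Correctness follows from the server's steps in Figure 4. For privacy, the simulator sees the corrupted clients' submissions and can add them to any answer. We therefore consider only the honest part of each answer.

Let $U_a$ be the honest members of $C_a$ named in call $a$. Let $U'_a$ be those named in call $a+1$. These sets are nonempty once defined. Say that the round *opens* when its last call is closed, provided that $U_a=U'_a$ for all $a<g$. In that case write $U=\bigcup_aU_a$.

**Claim.** *Unless closing a call opens the round, the first half of its answer is uniform, conditional on the earlier answers, the inputs and the keys $\kappa_i$.*

Conditional on this information, the masks $\xi_i$ are uniform among the solutions of the linear equations given by the earlier answers. This remains true when the survivor sets are chosen adaptively, since those choices depend on the masks only through earlier answers.

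Count the new call as closed. A mask occurs in no closed call, in exactly one, or in two adjacent closed calls with opposite signs. Call it *loose* if it occurs in exactly one.

An adjacent pair of calls $(a,a+1)$ is *defective* if exactly one is closed, or if both are closed and $U_a\ne U'_a$. Since the round does not open, a defective pair exists. Walk from the new call to the nearest such pair. Before reaching it, consecutive calls are closed and share a mask. At the defective pair there are two cases.

- If only the nearer call is closed, it has a loose mask.
- If both are closed and the nearer call has no loose mask from their common group, then its honest set in that group is a nonempty proper subset of the farther call's set. The two calls share a mask, and the farther one has a loose mask.

Thus a path of shared masks leads from the new call to a loose mask. Shift the masks on this path, including the loose one, by any vector with appropriate signs. This shifts the new answer by that vector and preserves all earlier answers. The claim follows.

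**A Modified Experiment.** Let honest clients draw their oracle pads as independent uniform strings. Program the oracle to agree with these pads only when the round opens, and only for $i\in U$.

This agrees with the real experiment unless the adversary queries $(\mathsf{sid},i,\cdot,\kappa_i)$ for an honest $i$ whose pads have not been programmed.

Before opening, the encrypted messages are uniform. The second half of answer $a\ge2$ is uniform, since it contains a pad from $U'_{a-1}$ that occurs nowhere else. The second half of answer 1 is zero. By the claim, the first halves are uniform too. These values are jointly independent of the keys.

At opening, the newly revealed values involve only the keys of $U$. Each query therefore causes a discrepancy with probability at most $1/q$.

**The Simulator.** Before opening, answer with uniform strings, except for the zero second half of answer 1. At opening, submit zeros for the corrupted clients and call $\mathcal F_{Chain}$ on $U$ together with all corrupted clients. This set is admissible.

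Sample the keys $\kappa_i$. Choose the last second half as before. Choose the last first half so that the first halves total

$$\Big(\sum_{i\in U_1}\bar\kappa_i,\ \sum_{i\in U}G_i\Big).$$

Program the message pads of $U$ to decrypt to the messages received from $\mathcal F_{Chain}$. For each $a\ge2$, program the remaining pads of $U_{a-1}$ uniformly, subject to

$$\text{second half of answer }a=\Big(\sum_{i\in U_a}\bar\kappa_i,\ Y(a)-Y(a-1)\Big)+\sum_{i\in U_{a-1}}\mathcal O(\mathsf{sid},i,1,\kappa_i).$$

These are exactly the conditional distributions in the modified experiment. Different rounds use fresh randomness and disjoint oracle addresses, so the total error is at most $R/q$. ∎

### Proof of Theorem 3

By Lemma 2 and Theorem 5, we may work with $\mathcal F_{Chain}$ at a negligible loss in privacy.

**Correctness.** Put $K=\sum_{i\in Q}k_i$. The sum defining $D_a$ telescopes to

$$D_a[j,j']=\mathbf 1_{j=j'}\Lambda K-\sum_{i\in Q\cap C_a}\nu_i^{\,j-1}r_{i,j'}.$$

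All terms containing $r_{i,j'}$ cancel in $S_{a,j}$, leaving

$$S_{a,j}=\Lambda\Big(\sum_{i\in Q}\mathsf{Eval}(\mu_i)+AK\Big)_{a,j}+\sum_{i\in Q\cap C_a}\nu_i^{\,j-1}e_i.$$

By Theorem 2, this is block $(a,j)$ of $\Lambda\Delta\cdot\mathrm{pack}(\sum_Q\Psi(x_i))$, up to an error of at most

$$\Lambda nE+(2c)^hF\le2WF<\Delta/2.$$

Each packed word has absolute value at most $2^{\beta t-1}-1$, and $q\ge\Lambda\Delta2^{\beta t}$. Lifting and rounding therefore recover the word exactly. Its digits are unique because they have absolute value below $2^{\beta-1}$.

**Communication.** The message $\mu_i$ has $m+\mathrm{poly}(\ell)$ bits. The vector $y_i$ has at most

$$\frac{L(\beta+1)}{gh}+2\ell\le\frac{4L(\beta+1)}T+2\ell$$

bits. The two SA inputs together have at most $4(2c+h^2N)\ell=\mathrm{poly}(\lambda/\eta)$ bits.

**Privacy.** The adversary fixes $Q$ before it sees anything that depends on the honest clients' encoding and masking coins for this round. We may therefore sample those coins afterward.

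Let $H$ be the honest part of $Q$, and now put $K=\sum_{i\in H}k_i$. It suffices to simulate the contribution of $H$, since the simulator sees the corrupted submissions.

Choose a set $H_a\subseteq H\cap C_a$ of size $h$ for each $a$. For $i\in H_a$, define $\omega_{i,j}$ by

$$\sum_{j=1}^h\omega_{i,j}z^{j-1}=\Lambda\prod_{i'\in H_a\setminus\{i\}}\frac{z-\nu_{i'}}{\nu_i-\nu_{i'}}.$$

Put $\omega_{i,j}=0$ for the other honest survivors. The denominator divides $(\nu_i-1)!(2c-\nu_i)!$, which divides $\Lambda$. The coefficients are thus integers, and $\sum_j|\omega_{i,j}|\le\Lambda(2c)^{h-1}\le W$. Lagrange interpolation of $z^{j-1}$ gives

$$\sum_{i\in H_a}\nu_i^{\,j-1}\omega_{i,j'}=\Lambda\mathbf 1_{j=j'}.\tag{2}$$

*Hybrid 1: change variables.* Sample uniform $r'_{i,j}$ and set $r_{i,j}=r'_{i,j}+\omega_{i,j}K$. The distribution is unchanged. Define

$$Y'(a)[j,j']=\sum_{i\in H\cap C_a}\nu_i^{\,j-1}r'_{i,j'}.$$

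By (2), the honest part of $Y(a)[j,j']$ is $Y'(a)[j,j']+\mathbf 1_{j=j'}\Lambda K$. The honest parts of the short outputs are therefore

$$\sum_{i\in H}G_i=-Y'(1)\qquad\text{and}\qquad Y'(a)-Y'(a-1).$$

Neither involves a key. Outside the messages $\mu_i$, the keys now occur only in

$$y_i=\sum_jA_{a,j}r'_{i,j}+\sum_j\omega_{i,j}(AK)_{a,j}+e_i.\tag{3}$$

*Hybrid 2: remove the keys.* In (3), replace $AK$ by

$$\Delta\cdot\mathrm{pack}\Big(\sum_{i\in H}\Psi(x_i)\Big)-\sum_{i\in H}\mathsf{Eval}(\mu_i).\tag{4}$$

By Theorem 2, the two vectors differ modulo $q$ by at most $nE$ in each coordinate. Condition on all of this round's coins except the $e_i$. Each coordinate of (3) shifts by at most $WnE=2^{-\lambda}F$, which changes its distribution by at most $2^{-\lambda}$. There are polynomially many coordinates, so the total distance is negligible.

*Hybrid 3: remove the inputs.* The keys $k_i$ output by $\mathsf{Enc}$ are no longer used. By Theorem 2, replace the messages $\mu_i$ one at a time by uniform strings, computing (4) from the current messages each time.

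The last hybrid needs only $\sum_H\Psi(x_i)$. The simulator obtains this from $\mathcal F_{MRSA}$ by submitting zeros for the corrupted clients and naming $Q$. This is allowed because an admissible set has at least $(1-\delta)n$ members. It forwards the server's broadcast or abort unchanged.

Apply these hybrids to each round in turn. The encoding uses fresh secrets and is secure for inputs chosen after the public parameters, so dependence on earlier rounds causes no difficulty. Polynomially many hybrid steps leave a negligible total advantage. ∎

### Proof of Theorem 4

Apply Theorem 3 to the decoder of Lemma 1, with $L=2Md$ and $\beta=\lceil\log(nsp2^b)\rceil$. Every summed coordinate has absolute value below $nsp2^{b-1}\le2^{\beta-1}$. Since $s<p$ and $n2^b<p$, we have $\beta\le\lceil3\log p\rceil\le10\lambda$. This gives the communication bound. The interaction pattern is that of Figure 4.

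By linearity, the server obtains $\mathrm{Syn}(X)$ for $X=\sum_QX_i$. It reduces modulo $p$ and applies (F3) to each column, with $\alpha_\tau=\zeta^\tau$. The entries of $X$ lie in $[-n2^{b-1},n2^{b-1})$, so their residues determine them.

For privacy, the simulator receives the honest sum $X_H$. It computes $\mathrm{Syn}(X_H)=\sum_H\Psi(x_i)$ and runs the simulator of Theorem 3. This identity holds even if rows cancel or the union exceeds $M$. ∎

### Proofs of Corollaries 1 and 2

Each entry of $U_iW_i$ is an integer linear combination of products of two input bits, so matrix multiplication is a local decoder. Theorem 3 with $L=d_1d_2$ and $\beta=2b+\lceil\log(nr)\rceil$ gives Corollary 1.

For Corollary 2 we use a sketch in the style of Bell et al. (2020). Take $\lambda$ tables with $2n$ rows each. Each client samples a $\lambda$-bit tag and one uniform row in each table. In those rows it writes the bit vector $(1,\text{tag},\text{message})$. Apply Theorem 4 with $s=\lambda$, $M=n\lambda$, $d=2\lambda+1$ and $b=2$. The upload is $\mathrm{poly}(\lambda)$ bits.

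A client has a row to itself in each table with probability at least $1/2$, independently across tables. Except with probability $(n+n^2)2^{-\lambda}$, every client has such a row and all tags are distinct. The server reads the rows whose first entry is one and removes repeats by tag.

The honest sum can be sampled from the multiset of honest survivors' messages by drawing fresh tags and rows. Combining this with the simulator of Theorem 4 proves privacy. ∎
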